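# Reusing no-goods across samples: A separation between propagation completeness and refutation completeness

Claude

*Autonomous unpublished manuscript*

**Keywords:** Importance sampling, Backtrack-free distribution, No-good learning, Unit propagation, Knowledge compilation

## Abstract

SampleSearch avoids rejected samples by solving the same constraint problem again for every sample, and its authors asked how no-goods can be carried from one sample to the next. We study Boolean networks that seem ideal for such reuse: they have a small *unit-refutation complete* (URC) formula, on which unit propagation decides the consistency of every partial assignment. We prove that reuse can still fail. For every scheme that never errs and accesses the constraints only through consistency queries, there is an $n$-variable URC formula of polynomial length on which, with high probability, the scheme calls the solver during every sample until it has made $2^{n^c}$ queries. Here $c>0$ is a constant, and the proposal is a fixed Bayesian network. The bound is unconditional, and contrasts with the polynomial bound that Horn learning gives for *propagation complete* formulas. For algorithms that read the constraints, we show that useful implied clauses over the original variables cannot always be found in polynomial time unless NP = RP, even when $n$ such clauses would make the formula URC. Finally, with a solver for arbitrary formulas, a URC formula within an expected factor $O(n)$ of the smallest can be found in expected time polynomial in the input and that smallest size.

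## 1. Introduction

This paper concerns the cost of drawing many samples from one mixed probabilistic and deterministic network. Ordinary importance sampling wastes every sample that violates a constraint. Gogate and Dechter [1] removed this waste with *SampleSearch*, which interleaves sampling and systematic search, and they identified its output distribution as the *backtrack-free distribution*. The price is search for every sample, and more search for its exact weight. Since the constraints never change, they asked how the goods and no-goods found for one sample can be reused for later ones in a principled way.

Ideally, search would eventually become unnecessary. Knowledge compilation describes this state in two standard ways. A formula is *unit-refutation complete* (URC) if unit propagation refutes every inconsistent partial assignment [2]. It is *propagation complete* (PC) if unit propagation also derives every implied literal [3]. Either property lets us compute samples and exact weights by propagation alone. Our question is the following: if such a formula of moderate size exists, can a sampler stop searching after a moderate number of solver calls?

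For PC formulas, earlier work gives a positive answer. Kučera and Savický [4] characterized them by Horn functions, and Kučera [5] used this to compile them by Horn learning in the style of Angluin, Frazier and Pitt [6]. Horn formulas, which are URC but need not be PC, are themselves learnable from entailment [7]. For general URC formulas the question has, to our knowledge, remained open. An irredundant URC formula can be exponentially larger than the smallest one, which led the authors of [4] to suggest that small URC formulas are harder to find. Their example defeats one method, the removal of redundant clauses.

We prove three theorems.

- **Calls on the given constraints are not enough (Theorem 1).** An error-free scheme that accesses the constraints only by consistency queries can be forced to call the solver during every sample, until it has made $2^{n^c}$ queries, although the constraints are a URC formula of polynomial length. The scheme may use unlimited time and any data structure.
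- **Reading the constraints does not rescue clause learning (Theorem 2).** Unless NP = RP, no polynomial-time algorithm always finds implied clauses that let propagation detect a noticeable fraction of the dead ends, even if $n$ such clauses would detect all of them. This concerns clauses over the original variables.
- **Calls on new formulas are enough (Theorem 3).** With an unrestricted SAT oracle, a formula that has a URC equivalent with $s$ clauses can be compiled, in expected time polynomial in its length and $s$, into one with $O(ns)$ clauses in expectation.

In the hierarchy of propagation strengths of Gwynne and Kullmann [8], the level after PC is URC. Theorem 1 therefore locates the point in that hierarchy at which polynomial reuse ends.

The closest earlier lower bounds concern learning with equivalence queries alone. They are due to Angluin [9] and Hellerstein et al. [10], and we borrow their device of hiding random clauses. Our bound allows consistency queries too. It applies in particular to unrestricted CNF, for which the question with membership queries was raised in [11], but the work here lies in making every target URC.

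Our main tool is a monotone circuit that recovers the codewords contained in a small set of symbols. It combines the polynomial codes of Kautz and Singleton [12], prefix-by-prefix decoding as in Goldreich and Levin [13], and Marx's use of hashing to simulate general circuits by monotone ones [14]. Encoding witnesses to create a gap, as we do in Theorem 2, is an idea of Umans [15].

Section 2 fixes the model and Section 3 treats the PC case. Section 4 proves the main result. Section 5 considers algorithms that read the constraints, and Section 6 concludes.

## 2. Preliminaries and background

All variables are Boolean. A *partial assignment* is a set of literals with no complementary pair. It is *consistent* if it extends to a solution of the constraints (called globally consistent in [1]). We write $sol(F)$ for the solutions of a CNF formula $F$ and $\|F\|$ for its length, the number of literal occurrences. Only the deterministic portion of a mixed network will matter, and we assume that it is satisfiable.

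### 2.1. The backtrack-free distribution

A *proposal* is a distribution $Q=\prod_i Q_i(X_i\mid X_1,\dots,X_{i-1})$ with positive entries.

**Definition 1** *(Backtrack-free sampler).* For $i=1,\dots,n$, the sampler asks whether each of the two extensions of its current prefix to $X_i$ is consistent. If both are, it draws $X_i$ from $Q_i$. Otherwise it takes the consistent value.

This is Algorithm 1 of [1]. By Theorem 1 of [1], it has the same output distribution $Q^F$ as SampleSearch. The answers to its questions also give the exact probability of the sample, and hence its weight.

### 2.2. Unit propagation

A partial assignment $\alpha$ is *stable* for $F$ if every clause has a true literal or at least two unassigned literals. Unit propagation either reaches a conflict or extends $\alpha$, by implied literals, to a stable assignment. Let $cl(\alpha)$ be the set of literals true in all solutions that extend $\alpha$. If $\alpha$ is inconsistent, this is the set of all literals.

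**Definition 2** *(URC and PC formulas).* $F$ is URC if every stable assignment is consistent. It is PC if every stable assignment satisfies $cl(\alpha)=\alpha$.

**Example 1.** The formula $(\neg h\vee a\vee b)\wedge(\neg h\vee a\vee\neg b)$ is URC. It is not PC, because $\{\neg a\}$ is stable but implies $\neg h$.

### 2.3. Reuse schemes

**Definition 3** *(Reuse scheme).* A reuse scheme receives partial assignments one at a time and must say whether each is consistent. It accesses the constraints through two kinds of *queries*:

- a *test* tells whether a full assignment is a solution;
- a *solver call* tells whether a partial assignment is consistent.

The scheme may choose any queries, toss coins, and use unlimited time and memory. Its answers must be correct for every satisfiable network, every sequence of questions and every outcome of the coins.

Tests are cheap, while solver calls stand for search. The lexicographically first solution, or a minimal no-good obtained by deleting literals, can be computed with $n$ further calls. Allowing the solver to return these changes only the constants in our exponential bounds.

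## 3. Eliminating solver calls using propagation completeness

We first put the known positive result [5,6] in the form needed for sampling. The scheme stores a list $\gamma_1,\gamma_2,\dots$ of partial assignments together with their closures. A closure is computed with at most $2n$ solver calls. To *saturate* a set $\beta$ is to add $cl(\gamma_i)$ whenever $\gamma_i\subseteq\beta$, until nothing changes.

**Algorithm 1:** Reuse by intersection.

*Input:* A partial assignment $\alpha$ and the stored list, initially empty.
*Output:* Whether $\alpha$ is consistent.

1. Saturate $\alpha$ to obtain $\beta$. If $\beta$ has a complementary pair, return "inconsistent".
2. While $\beta$ is not full, choose a literal $\ell$ on an unassigned variable and saturate $\beta\cup\{\ell\}$. If the result has a complementary pair, go to step 4. Otherwise let it be the new $\beta$.
3. Test $\beta$. If it is a solution, return "consistent".
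4. Find the first $i$ with $cl(\gamma_i\cap\beta)\not\subseteq\beta$ and replace $\gamma_i$ by $\gamma_i\cap\beta$. If there is none, append $\beta$. Store the new closure and go to step 1.

**Proposition 1.** *Algorithm 1 is a reuse scheme. If the constraints are equivalent to a PC formula $F$, it makes $O(n^2\|F\|^2)$ solver calls in total, however many questions it answers.*

Appendix A contains the short proof.

## 4. The lower bound for refutation complete networks

**Theorem 1** *(Main result). There is a constant $c>0$ with the following property. For infinitely many $n$, there are a proposal $Q$, in which each variable has at most two parents, and a family of satisfiable URC formulas of length $n^{O(1)}$ on $n$ variables. For every reuse scheme, some formula in the family satisfies the following when the scheme answers the questions of the backtrack-free sampler. With probability at least $1-2^{-n^c}$, the scheme calls the solver during every sample that is completed within its first $2^{n^c}$ queries.*

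The formulas will contain hidden clauses that exclude exponentially many *decoy* assignments. Any query likely to reveal a hidden clause must be inconsistent anyway, and propagation must be able to establish this. The proof needs a decoder that propagation can run and a general criterion for URC.

### 4.1. A monotone decoder

Let $t$ be large, let $q$ be the least prime with $q\ge 8t^5$, and put
$$P=tq,\qquad L=2tP.$$
A *token* is a triple $(i,r,a)$ in $U=\{1,\dots,t\}\times\mathbb F_q\times\mathbb F_q$. Its *position* is $(i,r)$ and its *value* is $a$. There are $P$ positions.

For a binary string $v$ of length $i\le t$, define the polynomial
$$p_v(r)=r^i+\sum_{k=1}^{i}v_kr^{k-1}.$$
Distinct strings have distinct polynomials, which agree at no more than $t$ points. For nonempty $v$, let
$$E(v)=\{(|v|,r,p_v(r)):r\in\mathbb F_q\},$$
and let $R(v)$ be the union of $E(v')$ over the nonempty prefixes $v'$ of $v$. For $x\in\{0,1\}^t$, the set $R(x)$ has exactly one token in each position.

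**Definition 4** *(Tree and separating point).* For $Z\subseteq U$, let $Tree(Z)$ be the set of nonempty strings $v$ with $R(v)\subseteq Z$. A point $d\in\mathbb F_q$ *separates* $Z$ if strings of equal length in $Tree(Z)$ have distinct values $p_v(d)$.

The set $Tree(R(x))$ consists of the nonempty prefixes of $x$. Thus every $d$ separates $R(x)$.

**Proposition 2.** *If $|Z|\le L$, then $|Tree(Z)|<4t^2$ and some point separates $Z$.*

**Proof.** Let $k=4t^2$. Each $E(v)$ has $q$ tokens, and two such sets share at most $t$. Since $kt\le q$, any $k$ of them cover at least $kq-\binom k2t>kq/2=L$ tokens. This proves the first claim. At most $\binom k2t<8t^5\le q$ points fail to separate $Z$. □

A *monotone circuit* has AND and OR gates of fan-in two, and constants. It reads a set through its indicator vector. Let $\hat v$ be the $(t+1)$-bit coefficient vector of $p_v$, followed by its bitwise complement.

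If a predicate $\chi$ on strings has a circuit of polynomial size, then there is a monotone circuit $\chi^+$ of polynomial size with
$$\chi^+(\hat v)=\chi(v),\qquad \chi^+(\mathbf 0)=0.$$
To obtain it, move all negations to the inputs and read negated inputs from the second half of $\hat v$. Then conjoin the output with the OR of all inputs.

**Proposition 3.** *In time $t^{O(1)}$ one can construct a monotone circuit with input $Z$ and output vectors $A_{d,j}(Z)$, for $d,j\in\mathbb F_q$, with the following property. If $d$ separates $Z$, then $A_{d,j}(Z)=\hat x$ when some $x\in Tree(Z)$ of length $t$ has $p_x(d)=j$, and $A_{d,j}(Z)=\mathbf 0$ otherwise.*

**Proof.** We build registers $A^i_{d,j}$ for $0\le i\le t$. The register $A^0_{d,1}$ holds the code of the empty string, and the other registers with $i=0$ hold $\mathbf 0$. For $i\ge1$, a bit $b$ and a register $A$, set
$$ok_{i,b}(A)=\bigwedge_{r}\bigvee_{a}\Big([(i,r,a)\in Z]\wedge[p_{vb}(r)=a]^+(A)\Big).$$
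The second bracket is a predicate of $v$. If $A=\hat v$ with $|v|=i-1$, this expression says that $E(vb)\subseteq Z$. If $A=\mathbf 0$, it is false. Define bit $k$ of $A^i_{d,j}$ as
$$\bigvee_{j',b}\Big(ok_{i,b}(A^{i-1}_{d,j'})\wedge\big[p_{vb}(d)=j\text{ and bit }k\text{ of }\widehat{vb}\text{ is }1\big]^+(A^{i-1}_{d,j'})\Big).$$

Let $d$ separate $Z$. We claim that $A^i_{d,j}$ holds the code of the string $v\in Tree(Z)$ with $|v|=i$ and $p_v(d)=j$, or $\mathbf 0$ if there is none. Given the claim at depth $i-1$, or the initial values when $i=1$, the displayed formula makes $A^i_{d,j}$ the bitwise OR of the codes of all such strings. By separation there is at most one. Take $A_{d,j}=A^t_{d,j}$. □

The *gate clauses* of a monotone circuit use one variable per gate. They are:

- $\neg y\vee a$ and $\neg y\vee b$ for a gate $y=a\wedge b$;
- $\neg y\vee a\vee b$ for a gate $y=a\vee b$;
- $\neg y$ for a constant gate $y=0$.

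The true gate values satisfy these clauses. In any assignment that satisfies them, each gate variable is at most its true value.

### 4.2. Guarded formulas

**Definition 5** *(Guarded formula).* Fix a partition of $U$ into *blocks*. A guarded formula has *plain variables*, *selectors* and *pair variables*. A *cell* has its own selector $h$, plain variables $z_u$ for $u\in U$, and a pair variable $w_e$ for every two-element subset $e$ of a block. There may be further plain variables. Cells are grouped into *rows*. The clauses are:

- (G1) in each cell, $\neg h\vee w_e$ and $\neg w_e\vee h\vee z_u$, for every $e$ and every $u\in e$;
- (G2) for each row, the disjunction of all its pair variables;
- (G3) any number of clauses made of negated selectors and plain literals, with at most one negative plain literal in each;
- (G4) in each cell, $\neg h\vee\bigvee_{u\in T}z_u$ for every $T$ in a list of pairwise disjoint subsets of $U$, where the list has more members than there are blocks.

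**Proposition 4.** *Every guarded formula is URC.*

**Proof.** Let $\alpha$ be stable. Make every unassigned selector false and every unassigned plain variable true. Then give every unassigned $w_e$, with $e=\{u,u'\}$, the value $h\vee(z_u\wedge z_{u'})$. We check that this is a solution.

Consider a clause of type (G3) or (G4). If one of its selectors is not true in $\alpha$, that selector ends up false and satisfies the clause. Otherwise $\alpha$ satisfies the clause or leaves two plain literals unassigned. One of those is positive and becomes true.

Consider (G1). If $h$ ends up true, then $h\in\alpha$, so stability gives $w_e\in\alpha$. The clause $\neg w_e\vee h\vee z_u$ holds by construction unless $w_e\in\alpha$. In that case, either $\alpha$ satisfies it or both $h$ and $z_u$ are unassigned, and then $z_u$ becomes true.

Consider (G2). By stability, some $w_e$ in the row is not false in $\alpha$. We may assume that it is unassigned, so its selector $h$ is not true in $\alpha$. There are two cases.

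- If $\neg h\in\alpha$, stability of (G1) shows that neither token of $e$ is false in $\alpha$. Hence $w_e$ becomes true.
- If $h$ is unassigned, stability of (G1) shows that no pair variable of the cell is false in $\alpha$. Stability of (G4) gives a non-false token in every $T$. Two of these tokens lie in one block, and their pair variable ends up true. □

### 4.3. The hard networks

Take the $P$ positions as blocks. Use one cell $g=(d,j)$ for each element of $\mathbb F_q^2$, and let row $d$ consist of the cells $(d,j)$. In a full assignment, $Z_g$ denotes the set of true tokens of cell $g$. Define
$$\Phi_g(Z)=\{u\in U:[u\in R(v)]^+(A_g(Z))=1\}.$$
By Proposition 3, if $d$ separates $Z$, then each $\Phi_{(d,j)}(Z)$ is empty or has the form $R(x)$.

Give each cell $g$ a private monotone circuit that reads $Z_g$ and has output gates $\phi_{g,g',u}$ for the statements $u\in\Phi_{g'}(Z_g)$. Gate variables are plain. The clauses of type (G3) are the gate clauses, together with
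$$\neg h_g\vee\neg z_{g',u}\vee\phi_{g,g',u}\qquad\text{for all }g,g',u.\tag{1}$$
We call (G1)–(G3) the *public* clauses.

Let $\pi$ place each token independently and uniformly in one of $P+1$ parts. Use these parts as the sets $T$ in (G4), and call the resulting formula $F_\pi$. It has length $t^{O(1)}$ and is URC by Proposition 4. It is satisfied by making all selectors false, all token and pair variables true, and all gates equal to their true values.

**Definition 6** *(Ideal network).* $S^*$ is the set of full assignments that satisfy the public clauses and have $|Z_g|>L$ whenever $h_g$ is true.

The set $S^*$ does not depend on $\pi$.

**Proposition 5.** *For every $\pi$ we have $sol(F_\pi)\subseteq S^*$. Each fixed member of $S^*$ fails to satisfy $F_\pi$ with probability at most $\eta=q^2(P+1)e^{-t}$.*

**Proof.** Suppose that a solution has $h_g$ true and $|Z_g|\le L$. By Proposition 2, some $d$ separates $Z_g$. For each $g'$ in row $d$, the gate clauses and (1) give $Z_{g'}\subseteq\Phi_{g'}(Z_g)$. Thus $Z_{g'}$ has at most one token in each position. It misses one of the $P+1$ parts, so (G4) makes $h_{g'}$ false. Then (G1) makes all pair variables of $g'$ false. This violates (G2) for row $d$.

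For the second claim, a set of more than $L$ tokens misses a given part with probability at most $e^{-L/(P+1)}\le e^{-t}$. Take a union bound over cells and parts. □

**Definition 7** *(Decoys).* For $x\in\{0,1\}^t$, call the cell $(d,j)$ *active* if $j=p_x(d)$. In the decoy $\mathbf y^x$, every active cell has $Z_g=R(x)$, and its selector and pair variables are true. Every other cell has $Z_g=\emptyset$, and its selector and pair variables are false. All gates take their true values.

Every point separates $R(x)$, so $\Phi_{g'}(R(x))=R(x)$ for each active $g'$. Decoys therefore satisfy (1), and they clearly satisfy the other public clauses. They lie outside $S^*$ because $|R(x)|=P\le L$.

**Proposition 6.** *A partial assignment contained in at least $B=4t^2q$ decoys extends to a member of $S^*$.*

**Proof.** Let $I$ be the set of strings of these decoys. Define $\mathbf y$ as follows. Each plain variable is the OR of its values in these decoys, and each selector is the AND. Each pair variable $w_e$, with $e=\{u,u'\}$, is $h\vee(z_u\wedge z_{u'})$.

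Every variable of $\mathbf y$ has a value that it takes in some $\mathbf y^x$ with $x\in I$. For a true pair variable this holds because its cell is active for some $x\in I$. For a false one it holds because its cell is inactive for some $x\in I$. Hence $\mathbf y$ extends the given partial assignment.

Clauses with at most one negative literal are preserved by OR, so the gate clauses hold. If $h_g$ is true in $\mathbf y$, it is true in all these decoys, and the same argument gives (1). The clauses (G1) hold by construction.

In each row, some cell $g$ is active for at least $4t^2$ strings of $I$. These strings belong to $Tree(Z_g)$, so Proposition 2 gives $|Z_g|>L\ge P$. Two tokens of $Z_g$ share a position, which gives (G2). Finally, a cell with a true selector is active for all of $I$, so it too has more than $L$ tokens. □

**Example 2.** Consider the intersections that Algorithm 1 relies on. For at most $2t$ decoys, the union of the sets $R(x)$ has at most $L$ tokens, so some point $d$ separates it. In row $d$, the literals common to these decoys leave each cell at most one token per position. Propagation refutes them for every $\pi$. For $B$ or more decoys, the common literals are consistent for almost every $\pi$, by Propositions 5 and 6. In both cases the answer is predictable without knowing $\pi$.

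**Proof of Theorem 1.** The map $x\mapsto\mathbf y^x$ has a Boolean circuit of size $t^{O(1)}$ and fan-in two, with a separate output gate for each variable of $F_\pi$. Add its inputs and internal gates to the network as unconstrained variables, and order all variables topologically. Then append $t$ more unconstrained variables, called the *tail*. Let $n=t^{O(1)}$ be the total number of variables.

Under $Q$, the inputs and the tail are uniform. Every other variable equals the value of its gate, given its parents, with probability $1-2^{-t}$.

Fix a reuse scheme and let $M=\lfloor2^{t/4}\rfloor$. Stop the run before query $M+1$ or after sample $M+1$, whichever comes first. Call the run *bad* if it completes a sample without a solver call. It suffices to bound this event, because the first such sample within the budget of $M$ queries has index at most $M+1$.

*Passing to the ideal network.* Run the sampler and the scheme on $S^*$. This run is independent of $\pi$. Choose a witness in $S^*$ for each query that was answered positively. By Proposition 5, all negative answers are correct for $F_\pi$, and with probability at least $1-M\eta$ all witnesses satisfy $F_\pi$. In that case the run on $F_\pi$ with the same coins is identical. It remains to analyze the run on $S^*$.

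*One sample.* We may implement a sample as follows. Draw a full assignment $\mathbf y$ from $Q$ and follow it while its prefix stays consistent. At the first inconsistent value, take the other value and use fresh randomness from then on.

Except with probability $n2^{-t}$, no gate errs in $\mathbf y$. Condition on this event. The constrained variables of $\mathbf y$ then form a decoy $\mathbf y^x$, with $x$ uniform and independent of the past. The sampler asks about the shortest inconsistent prefix of $\mathbf y$, which ends before the tail. The tail of $\mathbf y$ is therefore uniform and independent of the whole run.

When the scheme declares this prefix inconsistent, some negatively answered query must be contained in $\mathbf y$. Otherwise, given the same questions and coins, it would behave identically on the network with solution set $S^*\cup\{\mathbf y\}$, and there its answer would be wrong.

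If the sample involves no solver call, that query is one of two kinds.

- It was made before the sample began. By Proposition 6, each negatively answered query is compatible with fewer than $B$ decoys. This case has probability at most $MB2^{-t}$.
- It is a test made during the sample. The test must then match the tail of $\mathbf y$. This case has probability at most $M2^{-t}$.

*Summing up.* For random $\pi$, the run on $F_\pi$ is bad with probability at most
$$M\eta+(M+1)(n+MB+M)2^{-t}.$$
For large $t$ this is at most $2^{-t/4}$, so the same bound holds for some fixed $\pi$. Since $n=t^{O(1)}$, there is a constant $c>0$ with $n^c\le t/4$ for all large $t$. □

### 4.4. Exact learning

The bound persists for a learner that knows the family and may make mistakes along the way. An *equivalence query* submits a CNF formula over the same variables. The learner is told that it is correct or receives a full assignment on which it differs from the target.

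**Corollary 1.** *For some $c>0$ and infinitely many $n$, the following holds. Suppose that a randomized learner makes at most $2^{n^c}$ consistency and equivalence queries, and that its hypotheses and output are CNF formulas with at most $2^{n^c}$ clauses. Then, for some URC target of polynomial length and some choice of counterexamples, its output is correct with probability at most $2^{-n^c}$.*

**Proof.** Use $F_\pi$ without the added variables, and answer consistency queries according to $S^*$. Consider a hypothesis with at most $M$ clauses. If a decoy satisfies it, return that decoy. Otherwise one clause is falsified by at least $2^t/M\ge B$ decoys. Proposition 6 gives a member of $S^*$ that falsifies this clause, and we return it. Treat the output as one more hypothesis.

This run is independent of $\pi$. By Proposition 5, all answers are legitimate for $F_\pi$ except with probability $(M+1)\eta\le2^{-t/4}$. □

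Every CNF formula with $s$ clauses can be learned with $2^{O(\sqrt{n\log s}\log n)}$ equivalence queries and CNF hypotheses of that size [10]. Corollary 1 is thus tight up to the value of $c$.

## 5. Algorithms that read the constraints

An algorithm that reads $F_\pi$ sees the hidden clauses. We now ask whether the clauses missing from a visible formula can be found. Throughout, an *implied clause* uses only the variables of the formula.

### 5.1. Finding the missing clauses is hard

A formula is *dual Horn* if each clause has at most one negative literal. Its consistency questions can be answered in linear time.

**Theorem 2.** *There are a constant $c>0$ and a polynomial-time map that takes a CNF formula $\psi$ to a satisfiable formula $G$ on $n$ variables and an efficiently samplable distribution $\mu$ on inconsistent partial assignments of $G$, such that:*

1. *$G$ becomes dual Horn when one designated variable is given either value.*
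2. *If $\psi$ is satisfiable, then adding at most $n$ implied clauses makes $G$ URC.*
3. *If $\psi$ is unsatisfiable, then for every set $H$ of implied clauses, unit propagation on $H$ refutes $\alpha\sim\mu$ with probability at most $|H|\,2^{-n^c}$.*

**Proof.** Pad $\psi$ with unused variables so that their number $t$ is large and at least its length. Define the monotone circuit
$$K_0(Z)=\bigwedge_d\bigvee_j\psi^+(A_{d,j}(Z)).$$
If $x$ satisfies $\psi$, then $K_0(R(x))=1$. If $\psi$ is unsatisfiable, Propositions 2 and 3 give $K_0(Z)=0$ whenever $|Z|\le L$.

Write $Z+\sigma$ for the result of adding $\sigma\in\mathbb F_q$ to the value of every token. Put
$$K(Z)=[\,|Z|>L\,]\vee\bigvee_\sigma K_0(Z+\sigma),\qquad f(Z)=\neg K(U\setminus Z).$$
Thresholds have monotone circuits of polynomial size, so $K$ has one. Exchanging AND with OR and $0$ with $1$ gives one for $f$.

Form blocks by grouping the token values as $\{0,1\},\{2,3\},\dots,\{q-1\}$. There are $(q+1)/2<q$ blocks, each of size at most $2P$. The formula $G$ has a single cell, with clauses (G1) and (G2). Its clauses (G3) are the gate clauses of $f$ and the unit clause asserting its output, each with $\neg h$ added. Blocking propagation by such an added literal is a device from [4].

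The formula is satisfied by making $h$ false and all other variables true. Assigning $h$ leaves a dual Horn formula, which proves part 1.

To sample from $\mu$, choose a set $\theta$ with one uniform token from each block. Let $\alpha_\theta$ make these tokens true and all other tokens false. With $h$ false, (G1) and (G2) cannot both hold. With $h$ true, we would need $f(\theta)=1$, but $|U\setminus\theta|>L$. Thus $\alpha_\theta$ is inconsistent.

Suppose that $x$ satisfies $\psi$. The $q$ sets $T_\sigma=R(x)-\sigma$ are pairwise disjoint, and $K$ accepts each of them. Hence $f(Z)=1$ forces $Z$ to meet every $T_\sigma$, and $G$ implies the clauses $\neg h\vee\bigvee_{u\in T_\sigma}z_u$. Adding these $q\le n$ clauses gives a guarded formula. Proposition 4 proves part 2.

Suppose that $\psi$ is unsatisfiable. Let $C$ be an implied clause that is unit or falsified under some $\alpha_\theta$, and let $T$ be the set of tokens that occur positively in $C$. Then $T\cap\theta=\emptyset$, the tokens occurring negatively lie in $\theta$, and $C$ has at most one literal that is not on a token. We claim that $|T|>L$.

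Otherwise, make exactly the tokens of $Z=U\setminus T$ true. This falsifies every token literal of $C$, and $f(Z)=1$. We can complete it to a solution in two ways:

- make $h$ and all pair variables true, and give the gates their true values;
- make $h$ false, set the gates arbitrarily, and make exactly one $w_e$ true, for any pair $e\subseteq Z$ within a block.

Since $|Z|\ge Pq-L$, there are at least two such pairs. Each non-token variable therefore takes both values among these solutions. One of them falsifies $C$, a contradiction.

A fixed set of more than $L$ tokens is disjoint from $\theta$ with probability at most $e^{-L/(2P)}=e^{-t}$. A refutation must begin with a unit or falsified clause, so it exists with probability at most $|H|e^{-t}$. Since $n=t^{O(1)}$, part 3 follows. □

**Corollary 2.** *Fix a polynomial $p$. Unless NP = RP, no randomized polynomial-time algorithm can, for every $G$ covered by part 2 of Theorem 2, output implied clauses with which propagation refutes a fresh $\alpha\sim\mu$ with probability at least $1/p(n)$. This holds even if it receives samples from $\mu$ and free solver calls on $G$.*

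**Proof.** Samples and solver calls can be simulated in polynomial time. Given $\psi$, run the algorithm on $G$ with a time limit and discard any clause that is not implied. Accept if propagation on $G$ and the remaining clauses refutes a fresh sample. The acceptance probability is at least $1/p(n)$ for satisfiable $\psi$ and at most $n^{O(1)}2^{-n^c}$ otherwise. Repetition gives NP $\subseteq$ BPP, and hence NP = RP. □

### 5.2. Calling the solver on new formulas

Both negative results confine the solver to the given constraints. Without that restriction, compilation is possible. The proof, in Appendix A, builds on circuit learning with an NP oracle [16].

**Theorem 3.** *There is a randomized algorithm with an unrestricted SAT oracle that behaves as follows. It is given a CNF formula $G$ on $n$ variables and a number $s$ such that $G$ has an equivalent URC formula with at most $s$ clauses. In expected time polynomial in $\|G\|$, $n$ and $s$, it outputs an equivalent URC formula whose expected number of clauses is $O(ns)$.*

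## 6. Conclusion

We asked whether a sampler can stop searching whenever a small formula would make search unnecessary. If that formula is propagation complete, polynomially many solver calls suffice. If it is only refutation complete, an error-free scheme using consistency queries may need $2^{n^c}$ of them. Polynomial-time learning of clauses over the original variables also fails, unless NP = RP. A polynomial bound returns when the solver may be run on new formulas.

These are worst-case results, and we have not optimized the exponent $c$. Theorem 1 uses a nearly deterministic proposal, and we do not know whether it holds for the uniform one. It also does not cover schemes that may occasionally give a wrong answer. Whether an efficient scheme of that kind exists for all URC networks remains open.

## Appendix A. Proofs

**Proof of Proposition 1.** Saturation adds only implied literals, and a positive answer is backed by a test. Thus all answers are correct.

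At step 4, $\beta$ is saturated and $cl(\beta)\neq\beta$. Indeed, either $\beta$ is a full non-solution, or it implies $\neg\ell$ for a literal $\ell$ on an unassigned variable. Consequently every stored entry, whether appended or replaced, satisfies $cl(\gamma_i)\ne\gamma_i$. A replacement strictly shrinks its entry, because $\gamma_i\subseteq\beta$ would give $cl(\gamma_i)\subseteq\beta$.

We maintain the invariant
$$cl(\gamma_i\cap\gamma_j)\subseteq\gamma_j\qquad\text{for }i<j.$$
Appending preserves it by the condition in step 4. Suppose that $\gamma_j$ is replaced by $\gamma_j\cap\beta$. For $i<j$,
$$cl(\gamma_i\cap\gamma_j\cap\beta)\subseteq cl(\gamma_i\cap\gamma_j)\cap cl(\gamma_i\cap\beta)\subseteq\gamma_j\cap\beta.$$
For later entries, the invariant follows from monotonicity of $cl$.

Since $F$ is PC, no entry is stable. Each entry therefore has a clause $C\in F$ and a literal $\ell\in C$ such that it falsifies $C\setminus\{\ell\}$ and does not contain $\ell$. If entries $i<j$ shared this pair, then $\ell\in cl(\gamma_i\cap\gamma_j)\subseteq\gamma_j$, a contradiction.

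The list thus has at most $\|F\|$ entries, and step 4 runs at most $(n+1)\|F\|$ times. Each run computes at most $\|F\|+1$ closures, which gives the bound. Every satisfiable network has a PC formula, namely the set of its prime implicates, so the algorithm always terminates. □

**Proof of Theorem 3.** We use two published results, both for randomized algorithms with an NP oracle.

- Given a size bound, a function with a circuit of that size can be learned exactly in expected polynomial time, using equivalence queries whose hypotheses are circuits [16].
- A uniformly random witness of a satisfiable NP instance can be generated in expected polynomial time [17].

First we learn a circuit that decides consistency for $G$. One of size polynomial in $n$ and $s$ exists, because it can simulate propagation on the URC formula. Equivalence queries are answered by the standard self-reducibility argument. A candidate $D$ is correct exactly when it agrees with $G$ on full assignments and satisfies
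$$D(\alpha)=D(\alpha\cup\{X\})\vee D(\alpha\cup\{\neg X\})$$
for every other $\alpha$, where $X$ is the first unassigned variable. The oracle finds a violation if one exists. It then identifies a counterexample among the at most three inputs involved. Once $D$ is learned, we can check in polynomial time whether a clause is implied.

Now start with $H=\emptyset$. Let $W$ be the set of inconsistent partial assignments that propagation on $H$ does not refute. Membership in $W$ is decidable in polynomial time. While $W$ is nonempty, draw $2ns+1$ independent uniform members of it. Use the oracle to find $s$ implied clauses, with repetition allowed, on which propagation refutes all these members, and add them to $H$. Such clauses exist by assumption.

There are at most $3^{ns}$ lists of $s$ clauses. The probability that some list refutes all the samples but less than half of $W$ is at most $3^{ns}2^{-2ns-1}\le1/2$. Each round therefore halves $|W|$ with probability at least $1/2$. Initially $|W|\le3^n$, so the expected number of rounds is $O(n)$.

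At termination, $H$ is implied by $G$ and refutes every inconsistent assignment, including every full non-solution. It is therefore equivalent to $G$ and URC. □

## References

[1] V. Gogate, R. Dechter, SampleSearch: Importance sampling in presence of determinism, Artificial Intelligence 175 (2011) 694–729.

[2] A. del Val, Tractable databases: How to make propositional unit resolution complete through compilation, in: Proceedings of KR, 1994.

[3] L. Bordeaux, J. Marques-Silva, Knowledge compilation with empowerment, in: Proceedings of SOFSEM, 2012.

[4] P. Kučera, P. Savický, Bounds on the size of PC and URC formulas, Journal of Artificial Intelligence Research 69 (2020); arXiv:2001.00819.

[5] P. Kučera, Learning a propagation complete formula, in: Proceedings of CPAIOR, 2022.

[6] D. Angluin, M. Frazier, L. Pitt, Learning conjunctions of Horn clauses, Machine Learning 9 (1992) 147–164.

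[7] M. Frazier, L. Pitt, Learning from entailment: An application to propositional Horn sentences, in: Proceedings of ICML, 1993.

[8] M. Gwynne, O. Kullmann, Trading inference effort versus size in CNF knowledge compilation, arXiv:1310.5746, 2013.

[9] D. Angluin, Negative results for equivalence queries, Machine Learning 5 (1990) 121–150.

[10] L. Hellerstein, D. Kletenik, L. Sellie, R. Servedio, Tight bounds on proper equivalence query learning of DNF, in: Proceedings of COLT, 2012; arXiv:1111.1124.

[11] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins, How many queries are needed to learn?, Journal of the ACM 43 (1996) 840–862.

[12] W. Kautz, R. Singleton, Nonrandom binary superimposed codes, IEEE Transactions on Information Theory 10 (1964) 363–377.

[13] O. Goldreich, L. Levin, A hard-core predicate for all one-way functions, in: Proceedings of STOC, 1989.

[14] D. Marx, Completely inapproximable monotone and antimonotone parameterized problems, Journal of Computer and System Sciences 79 (2013) 144–151.

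[15] C. Umans, Hardness of approximating $\Sigma_2^p$ minimization problems, in: Proceedings of FOCS, 1999.

[16] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon, Oracles and queries that are sufficient for exact learning, Journal of Computer and System Sciences 52 (1996) 421–433.

[17] M. Bellare, O. Goldreich, E. Petrank, Uniform generation of NP-witnesses using an NP-oracle, Information and Computation 163 (2000) 510–526.
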